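# Strong NP-Hardness of Continuous Contract Design with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays a share of the reward to an agent who distributes continuous effort over $n$ activities, at separable quadratic cost and within a polymatroid. Klimm, Lippke, and Warode proved that optimizing the share is NP-hard. Their reduction uses exponentially large numbers, and they asked whether the hardness is strong. We show that it is. For their cut-based rank functions, deciding whether the principal can reach a given utility is NP-complete when all numbers, including the threshold, are integers of size at most $n^3$. For graphic and for transversal matroids, it is NP-complete when every reward is $1$ or $2$ and the cost curvatures and the threshold are integers of size at most $n$.

We also determine how the complexity depends on the number $k$ of distinct curvatures. For an efficiently evaluable integral rank function, an optimal contract can be computed in time polynomial in the input length, the total rank, and $n^k$. Under the Exponential Time Hypothesis, the exponent must grow linearly in $k$, already on the two classes of matroids. Unconditionally, their best responses can have $n^{\Omega(k)}$ breakpoints for every large fixed $k$.

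## 1 Introduction

An agent who works on several tasks decides how to divide effort among them, and the contract influences this division [HM91]. Klimm, Lippke, and Warode [KLW26] recently gave a computational model of this situation. The agent selects an effort vector $x$ in a polymatroid with rank function $f$, which produces the expected reward $m^\top x$. With quadratic costs, the agent pays $\sum_e\beta_ex_e^2/2$, where the numbers $\beta_e>0$ are called *curvatures*. The principal offers a share $\alpha$ of the reward and keeps the rest.

The best response to each share is easy to compute. Choosing the share is NP-hard, even when $f$ is a directed cut function plus a modular function [KLW26, Thm. 4.1]. That reduction starts from Subset Sum, and its rewards and inverse curvatures grow geometrically. The same paper obtains a $(1-\varepsilon)$-approximation from $O(1/\varepsilon)$ best responses. The problem thus resembles Knapsack, and one might expect a pseudo-polynomial algorithm. The first open problem in [KLW26, §6] concerns this point: *Does exact contract design stay hard when all numbers are small?*

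We prove that it does, and we identify a parameter that governs the complexity for small numbers. Let $n$ be the number of activities and $B$ the number of breakpoints of the best response.

**Cut-based rank functions.** Deciding whether the optimal utility reaches a threshold is NP-complete when all data and the threshold are integers in $[0,n^3]$ (Theorem 4.1). This strengthens [KLW26, Thm. 4.1] to strong NP-completeness and excludes a pseudo-polynomial algorithm unless $\mathrm P=\mathrm{NP}$.

**Matroids.** The problem is NP-complete for graphic and for transversal matroids, with rewards in $\{1,2\}$ and with curvatures and threshold in $\{1,\dots,n\}$ (Theorem 4.1). With only one reward value, it is solvable in polynomial time (Theorem 3.1).

**Few curvatures.** If $f$ is integral and there are $k$ distinct curvatures, then $B=O((f(E)+1)(n+1)^k)$, where $E$ is the set of activities. For efficiently evaluable $f$, an optimal contract can be found in time polynomial in this bound and the input length (Theorem 3.1). Under the Exponential Time Hypothesis (ETH), an exponent linear in $k$ is necessary on all three classes above (Theorem 4.4).

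**Breakpoints.** As observed in [KLW26, §6], a bound on $B$ that is polynomial in $n$ and the numerical data would yield a pseudo-polynomial algorithm. No such bound exists. Our instances with small integers can have $2^{n^{\Omega(1)}}$ breakpoints, and $n^{\Omega(k)}$ breakpoints for every large fixed $k$ (Theorem 4.4).

**Techniques.** The outline of our reduction comes from [KLW26]. One builds *combs*, which are curves that touch a line at exponentially many prescribed points, by repeatedly copying a curve into translated windows. The sum of two combs tests whether they have a common contact. Extra activities then place the vertex of a parabola at the window of contacts. The combs of [KLW26] need exponentially different curvatures, so we replace their construction and add two further steps.

First, we build combs from unweighted least-squares problems with order constraints. Each copying step attaches one of two auxiliary variables to every moving variable. The choice changes the linear term of that variable but not its weight. The behavior between the windows is controlled by a Lipschitz bound and an explicit penalty.

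Second, we reproduce such a problem in an exponentially small neighborhood of a face of a polymatroid. Each variable becomes a cluster of activities with a common marginal utility. The data of the variable are stored as tiny perturbations of two sums of inverse curvatures.

Third, we use that a cluster depends on its curvatures only through these sums. By the Chinese remainder theorem, polynomially many unit fractions with small denominators approximate each sum with exponentially small error.

**Related work.** Linear contracts for combinatorial action sets were introduced by Dütting, Ezra, Feldman, and Kesselheim [DEFK21]. Pashkovich, Skitsko, and Xing [PSX26] prove hardness on graphic matroids in a different, sequential model. Parametric optimization problems with exponentially long solution paths appear, among others, in [Car83, MY12, ALM22]. Representing a pairwise interaction by an auxiliary element that is ordered against both partners goes back to Rhys [Rhy70] and Balinski [Bal70].

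The use of prime reciprocals to prove strong hardness is known from Wojtczak [Woj18], who treats Partition and Knapsack with rational weights. See also [ABO26]. In our instances all inputs are integers, and the fractions arise from the agent's optimization. As in [Woj18], strong hardness is consistent with an approximation scheme, because the obstruction of Garey and Johnson [GJ78] assumes an integral objective. Our algorithm combines a count of affine pieces with a two-parameter version of the method of Eisner and Severance [ES76].

## 2 Preliminaries

**Polymatroids and notation.** Let $E$ be a set of $n$ activities, let $[n]=\{1,\dots,n\}$, and let $x(S)=\sum_{e\in S}x_e$. A *rank function* is a monotone submodular $f\colon2^E\to\mathbb R$ with $f(\emptyset)=0$. Its polyhedron is
$$P(f)=\{x\ge0: x(S)\le f(S)\text{ for all }S\subseteq E\}.$$
We use three explicit representations.

- A *graphic* rank function is given by a graph with edge set $E$, possibly with parallel edges. Here $f(S)$ is the size of a largest forest in $S$.
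- A *transversal* rank function is given by a bipartite graph between activities and machines. Here $f(S)$ is the size of a largest matching from $S$ to the machines.
- A *cut-based* rank function is given by a capacitated digraph on $E$ and weights $\omega$. Here $f(S)=\operatorname{cut}(S)+\omega(S)$, where $\operatorname{cut}(S)$ is the capacity leaving $S$.

A function of the last form is submodular. It is monotone if each $\omega_e$ is at least the capacity entering $e$, because the difference of these two numbers is $f(E)-f(E\setminus\{e\})$.

**Contract model.** An instance consists of $f$, rewards $m\ge0$, and curvatures $\beta>0$. For $\alpha\in[0,1]$, the best response $x^\star(\alpha)$ is the unique maximizer of $\alpha m^\top x-\frac12\sum_e\beta_ex_e^2$ over $P(f)$. Put
$$r(\alpha)=m^\top x^\star(\alpha),\qquad U_{\mathrm P}(\alpha)=(1-\alpha)r(\alpha),\qquad \mathrm{OPT}=\max_{\alpha\in[0,1]}U_{\mathrm P}(\alpha).$$
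The number $B$ counts the shares in $(0,1)$ near which $x^\star$ is not affine. In a direct sum of instances the agent's problem separates, so the functions $r$ add.

Write $t(S)=\sum_{e\in S}m_e/\beta_e$ and $\beta^{-1}(S)=\sum_{e\in S}1/\beta_e$. We need the following known facts.

**Proposition 2.1** ([KLW26, Prop. 3.1, Thm. 3.3, Lemma 3.4, Thm. 3.6]).

(a) A point $x\in P(f)$ equals $x^\star(\alpha)$ if and only if its *marginals* $\rho_e=\alpha m_e-\beta_ex_e$ are nonnegative and each *level set* $S=\{e:\rho_e\ge\theta\}$ with $\theta>0$ satisfies $x(S)=f(S)$.

(b) At $x^\star(\alpha)$, this level set is the maximal minimizer of $F_{\alpha,\theta}(S)=f(S)-\alpha t(S)+\theta\beta^{-1}(S)$.

(c) The map $x^\star$ is continuous and has finitely many affine pieces.

(d) For rational data, some optimal share has encoding length polynomial in $n$ and the largest encoding length of a reward, curvature, or rank value.

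**Stability of quadratic programs.** For a positive vector $\beta$, let $\|x\|_\beta^2=\sum_e\beta_ex_e^2$. A norm without an index is Euclidean. The next estimates are standard, and Appendix A includes a proof.

**Lemma 2.2.** Let $P$ be closed and convex with $0\in P$, and let $x(\beta,g)$ maximize $g^\top x-\frac12\|x\|_\beta^2$ over $P$.

(a) $\|x(\beta,g)\|_\beta\le\|g\|_{1/\beta}$.

(b) $0\le(g'-g)^\top\big(x(\beta,g')-x(\beta,g)\big)\le\|g'-g\|_{1/\beta}^2$.

(c) If $|\beta'_e-\beta_e|\le\delta\beta_e$ for all $e$, where $\delta\le1/2$, then $\|x(\beta',g)-x(\beta,g)\|_\beta\le2\delta\|g\|_{1/\beta}$.

## 3 Exact computation for few curvatures

By Proposition 2.1(b), the best response is determined by the lower envelope of the affine functions $(\alpha,\theta)\mapsto F_{\alpha,\theta}(S)$. A piece of this envelope is identified by two of its coefficients, $f(S)$ and $\beta^{-1}(S)$. The envelope is therefore small when both take few values. Appendix B turns this observation into an algorithm.

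**Theorem 3.1.** Consider instances with rational data whose rank function can be evaluated in polynomial time.

(a) If $f$ is integral and there are at most $k$ distinct curvatures, then $B\le2(f(E)+1)(n+1)^k+6$. An optimal contract can be computed in time polynomial in this bound and the input length.

(b) If all rewards are equal, an optimal contract can be computed in polynomial time.

Small integral curvatures alone do not give such a bound, since the sums $\beta^{-1}(S)$ may still take exponentially many values. The next section exploits this.

## 4 Strong hardness for quadratic costs

Our main result is the following. Its proof is completed in Appendix C.5.

**Theorem 4.1.** Deciding whether $\mathrm{OPT}\ge\vartheta$ is NP-complete on each of the following classes.

(a) The rank function is graphic, $m\in\{1,2\}^E$, $\beta\in[n]^E$, and $\vartheta\in[n]$.

(b) The rank function is transversal with at most two machines per activity, $m\in\{1,2\}^E$, $\beta\in[n]^E$, and $\vartheta\in[n]$.

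(c) The rank function is cut-based, the rewards take two positive values, and all capacities, weights, rewards, curvatures, and $\vartheta$ are integers in $[0,n^3]$.

We reduce from a multiple-choice form of Subset Sum, which we call *Zero Sum*. An instance consists of $\ell\ge1$ lists of $d\ge2$ integers $\mu_{j,i}$, where $j\in[\ell]$, $i\in[d]$, and $|\mu_{j,i}|\le d^\ell$. The question is whether one can pick one entry from each list so that the picked entries sum to zero. Throughout the reduction,
$$K=(100d\ell)^2,\qquad Z=K^{25\ell}.$$
Fixed powers of $K$ are polynomially large, whereas $Z$ is exponentially large.

The reduction passes through an auxiliary parametric problem. A *system* has a finite set $X$ of *members*, divided into *nodes* and *links*. The set of nodes is $V$, and each link $a$ has a set $\partial a\subseteq V$ of one or two *ends*. Each member $u$ has a *slope* $s_u$ and a *load* $b_u$, and links have slope zero. The system also has a positive integer *mass* $W$. For $\tau\in\mathbb R$, let $y(\tau)$ minimize
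$$\frac W2\sum_{v\in V}y_v^2+\frac12\sum_{a\in X\setminus V}y_a^2-(\tau s+b)^\top y$$
over the *order cone* $\{y\in\mathbb R^X:y_a\ge y_v\text{ for all links }a\text{ and }v\in\partial a\}$. The *output* of the system is $h(\tau)=s^\top y(\tau)$.

The first half of the reduction encodes Zero Sum in the output of a system of mass $1$. Appendices C.1 and C.2 carry this out.

**Proposition 4.2.** From a Zero Sum instance, one can compute in polynomial time a system of mass $1$ with $K-1$ members and rationals $p,q$ such that $\|s\|,\|b\|,|p|,|q|\le Z$ and the function $G(\tau)=h(\tau)-p-q\tau$ has the following properties.

(a) $G(\tau)\ge\max\{0,|\tau|-Z\}$ for all $\tau$.

(b) For a yes-instance, $G$ has a zero. For a no-instance, $G\ge1$ everywhere.

(c) If all entries of the lists are zero, then $G$ has $d^\ell$ zeros, and it takes a value of at least $1$ between any two of them.

The second half places a scaled copy of $G$ in the reward curve of a contract instance, close to the share $1/4$. Appendices C.3 and C.4 give the construction. Put
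$$C=\tfrac32K+2K^{24},\qquad\sigma=Z^{-14},\qquad\kappa=\tfrac14Z^{-24}.$$

**Proposition 4.3.** Given the result of Proposition 4.2, one can compute in polynomial time an instance with $4K^{24}\le n\le K^{25}$ activities, rewards in $\{1,2\}$, and at most $700\ell+2$ distinct curvatures, all in $[K^3]$, such that
$$r(\alpha)\le C(1+2\alpha)+2K\qquad\text{for all }\alpha\in[0,1],\tag{4.1}$$
and, whenever $\alpha=\frac14+\sigma\tau$ satisfies $|\alpha-\frac14|\le K^{-11}$,
$$\Big|\,r(\alpha)-C(1+2\alpha)-\kappa\big(\tfrac12-G(\tau)\big)\Big|\le\frac\kappa8\big(1+G(\tau)\big).\tag{4.2}$$
The rank function can be chosen graphic, or transversal with at most two machines per activity, or cut-based with capacities and weights in $K^{-13}\mathbb Z\cap[0,1]$.

Near $1/4$, the reward thus lies above the line $C(1+2\alpha)$ where $G=0$ and below it where $G\ge1$. The parabola $(1-\alpha)C(1+2\alpha)$ has its maximum $9C/8$ at $\alpha=1/4$. This integer is the threshold in Theorem 4.1.

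The number of distinct curvatures depends only on the number of lists and not on their length. Using few long lists shows that the exponent in Theorem 3.1(a) has the right order. Appendix C.6 contains the calculation.

**Theorem 4.4.** Each class of Theorem 4.1 has the following properties.

(a) It contains instances with arbitrarily large $n$ and $B\ge2^{n^{1/50}/200}-1$.

(b) For every fixed $k\ge3000$, it contains instances with arbitrarily large $n$, at most $k$ distinct curvatures, and $B\ge n^{k/10^5}$.

(c) Under ETH there is a constant $c>0$ such that, for every sufficiently large fixed $k$, no algorithm decides its instances with at most $k$ distinct curvatures in time $O(n^{ck})$.

## 5 Conclusion and open problems

Exact contract design with quadratic costs is strongly NP-hard, and two reward values and a matroid constraint suffice. On graphic and transversal matroids, the number $k$ of distinct curvatures determines the exponent of the running time up to a constant factor, assuming ETH.

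Our reduction has large polynomial overhead, which we have not tried to reduce. We do not know whether polynomially bounded integers allow $2^{\Omega(n)}$ breakpoints. The graphs in the reduction also have many parallel edges, and our proof does not cover simple graphs.

## A Omitted proofs for Section 2

*Proof of Lemma 2.2.* Products of vectors are taken coordinatewise. The point $x=x(\beta,g)$ satisfies $(g-\beta x)^\top(y-x)\le0$ for all $y\in P$. Taking $y=0$ gives $\|x\|_\beta^2\le g^\top x$, and (a) follows from the Cauchy–Schwarz inequality.

Let $x'=x(\beta',g')$. Adding the inequalities for $x$ and $x'$ gives
$$\|x'-x\|_\beta^2\le(g'-g)^\top(x'-x)+\big((\beta-\beta')x'\big)^\top(x'-x).$$
For $\beta'=\beta$, this and Cauchy–Schwarz give (b). For $g'=g$, it gives $\|x'-x\|_\beta\le\delta\|x'\|_\beta$. Moreover,
$$\tfrac12\|x'\|_\beta^2\le\|x'\|_{\beta'}^2\le g^\top x'\le\|g\|_{1/\beta}\|x'\|_\beta,$$
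which proves (c). ∎

## B Omitted proofs for Section 3

*Proof of Theorem 3.1.* Let $\mathcal L$ be the family of sets that are the maximal minimizer of $F_{\alpha,\theta}$ for some $\alpha>0$ and $\theta\ge0$. It contains $\emptyset$.

We first bound $|\mathcal L|$. Suppose that $S,S'\in\mathcal L$ agree in $f$ and in $\beta^{-1}$. Each is a minimizer at some point with $\alpha>0$, so they also agree in $t$. Then $S'$ is a minimizer wherever $S$ is the maximal one. Hence $S'\subseteq S$, and $\beta^{-1}(S)=\beta^{-1}(S')$ forces $S=S'$.

In case (a), $\beta^{-1}(S)$ is determined by the number of activities of each curvature in $S$. So $|\mathcal L|\le(f(E)+1)(n+1)^k$. In case (b), with common reward $m_0$, we have $F_{\alpha,\theta}=f-(\alpha m_0-\theta)\beta^{-1}$. By Topkis's theorem [Top78], the maximal minimizer grows with $\alpha m_0-\theta$. So $\mathcal L$ is a chain and $|\mathcal L|\le n+1$.

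Next we bound $B$. Let $\Theta=1+\max_em_e$, and let $\Phi(\alpha,\theta)=\min_SF_{\alpha,\theta}(S)$ on $[0,1]\times[0,\Theta]$. By continuity, it suffices to minimize over $\mathcal L$. The three-dimensional polytope
$$Q=\{(\alpha,\theta,\varphi):0\le\alpha\le1,\ 0\le\theta\le\Theta,\ -1-t(E)\le\varphi\le\Phi(\alpha,\theta)\}$$
has at most $|\mathcal L|+5$ facets. By Euler's formula it has at most $2|\mathcal L|+6$ vertices.

Let $I\subseteq(0,1)$ be an open interval that contains no first coordinate of a vertex. Over $I$, the upper facets of $Q$ project to trapezoids that are stacked in a fixed order. At an interior point of a trapezoid, the minimizers are exactly the sets whose affine function defines the facet. They all have the same value of $\beta^{-1}$, and the maximal one contains the others, so there is only one. By Proposition 2.1(b), the marginal of $e$ is the upper boundary of the highest trapezoid whose set contains $e$, or zero if there is none. Hence $x^\star$ is affine on $I$, and $B\le2|\mathcal L|+6$.

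Finally, we compute $Q$. Start with the family $\{\emptyset\}$, and form the analogue of $Q$ for the current family. At each of its upper vertices, find the maximal minimizer of $F_{\alpha,\theta}$ by submodular minimization [GLS88]. If its value lies below the vertex, add the set and repeat. This cannot happen at $\alpha=0$, where $\emptyset$ is a minimizer, so each added set is a new member of $\mathcal L$. When no set is added, concavity of $\Phi$ shows that the current polytope is $Q$.

Every queried vertex is the intersection of three planes of polynomial encoding length. The total time is therefore polynomial in $|\mathcal L|$ and the input length. The trapezoids give $x^\star$ on each interval $I$, and we maximize the quadratic function $U_{\mathrm P}$ on the closure of each. ∎

## C Omitted proofs for Section 4

### C.1 Combs

Lemma 2.2 shows that every system satisfies
$$\|y(\tau)\|\le\|\tau s+b\|,\qquad 0\le h(\tau')-h(\tau)\le\|s\|^2(\tau'-\tau)\quad\text{for }\tau\le\tau'.\tag{C.1}$$
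Given the positions of the nodes, the best position of a link $a$ is $\max\{b_a,\max_{v\in\partial a}y_v\}$. The node positions therefore minimize the strictly convex function
$$\Psi_\tau(y)=\sum_{v\in V}\Big(\frac W2y_v^2-(\tau s_v+b_v)y_v\Big)+\frac12\sum_{a\in X\setminus V}\Big(\big(\max_{v\in\partial a}y_v-b_a\big)^+\Big)^2$$
over $\mathbb R^V$, where $x^+=\max\{x,0\}$. The outputs of disjoint systems of the same mass add.

The next definition adapts the combs of [KLW26] to systems.

**Definition C.1.** Let $\Gamma\subseteq\mathbb Z$ be finite and nonempty. A system is a *comb* with *contacts* $\Gamma$ and *line* $p+q\tau$ if its *gap* $G(\tau)=h(\tau)-p-q\tau$ vanishes on $\Gamma$ and satisfies $G(\tau)\ge\operatorname{dist}(\tau,\Gamma)$ for all $\tau\in\mathbb R$. It is *$(M,R)$-bounded* if $\Gamma\subseteq[-R,R]$, all slopes are integers in $[-M,M]$, and all loads lie in $[-MR,MR]$.

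Applying (C.1) on both sides of a contact shows that every comb has $0\le q\le\|s\|^2$.

A *hinge* of strength $M'>0$ at $\pi\in\mathbb R$ consists of a node with slope $\pm M'$ and load $\mp M'\pi$, together with a link of load zero whose only end is this node. With $g=\pm M'(\tau-\pi)$, the node has position $g/W$ if $g\le0$ and $g/(W+1)$ if $g\ge0$. The output of the hinge is thus an affine function plus
$$\mp\frac\Lambda2|\tau-\pi|,\qquad\text{where }\Lambda=\frac{M'^2}{W(W+1)}.\tag{C.2}$$
So a hinge can raise or lower the slope of an output by $\Lambda$ at any prescribed point.

The following lemma copies a comb into $d$ windows and uses up $d-1$ units of mass.

**Lemma C.2.** Let $M,R,W$ be positive integers with $W+1\le K$. Consider an $(M,R)$-bounded comb of mass $W+d-1$ with node set $V$ and contacts $\Gamma$. Let $c_1,\dots,c_d$ be integers with $c_{i+1}-c_i\ge4R$ and $|c_i|\le(K-1)R$. Suppose that adding $6d-4$ nodes and $2(d-1)|V|+4d-2$ links leaves at most $K$ members in total. Then these additions and a change of loads produce a $(K^5M,KR)$-bounded comb of mass $W$ with contacts $\Gamma+\{c_1,\dots,c_d\}$.

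*Proof.* Let $y,h,G$ and $p+q\tau$ belong to the given comb. Put
$$Y=KMR,\qquad T=K^3M,\qquad o_i=\tfrac12(c_i+c_{i+1}),\qquad I_j=[c_j-R,c_j+R].$$
By (C.1), $|y_v(\tau)|\le2MR\sqrt K\le Y$ whenever $|\tau|\le R$.

We first add $d-1$ switches. For $i\in[d-1]$, add two nodes $u_i^\pm$ with slopes $\pm T$ and loads $\mp To_i$. For each old node $v$, add

- a link with ends $v,u_i^+$ and load $-4Y$, and
- a link with ends $v,u_i^-$ and load $-4Y-(c_{i+1}-c_i)s_v$.

All these link loads lie in $[-6Y,-2Y]$. Change the load of $v$ to $b_v+4(d-1)Y-c_1s_v$, and lower the mass to $W$. Let $H$ be the output of this intermediate system.

We now solve this system for $\tau\in I_j$. Here $|\tau-o_i|\ge R$ for all $i$. Call $u_i^+$ *high* and $u_i^-$ *low* if $i<j$, and reverse the names if $i\ge j$. Consider the following point. Each old node $v$ has position $y_v(\tau-c_j)\in[-Y,Y]$. The low node of switch $i$ has position
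$$-\frac{T|\tau-o_i|}W\le-KY<-Y.$$
If $\Sigma$ is the total load of the links at the high node, that node has position
$$\frac{T|\tau-o_i|+\Sigma}{W+|V|}\ge\frac{K^2Y-6KY}{2K}>Y.$$

Near this point, a link $a$ between $v$ and a low node contributes $\frac12(y_v-b_a)^2$ to the new function $\Psi_\tau$. A link $a$ between $v$ and a high node $u$ contributes $\frac12(y_u-b_a)^2$. Each old node receives $d-1$ terms of the first kind. They restore its quadratic coefficient to $(W+d-1)/2$, and the coefficient of $-y_v$ becomes
$$\tau s_v+b_v-c_1s_v-\sum_{i<j}(c_{i+1}-c_i)s_v=(\tau-c_j)s_v+b_v.$$
Locally and up to a constant, the new function $\Psi_\tau$ is therefore the old function $\Psi_{\tau-c_j}$ plus one separate quadratic for each new node. Our point minimizes each summand. It is a local minimizer, and by convexity the global one.

In every window, each switch adds an affine function with slope $T^2/W+T^2/(W+|V|)$ to the output. Put
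$$q'=q+(d-1)\Big(\frac{T^2}W+\frac{T^2}{W+|V|}\Big),\qquad\tilde H(\tau)=H(\tau)-q'\tau.$$
The positions above give explicit constants $\psi_j$ such that
$$\tilde H(\tau)=G(\tau-c_j)+\psi_j\qquad\text{for }\tau\in I_j.\tag{C.3}$$
Let $\Lambda_0=KT^2$. Both $q'$ and all difference quotients of $H$ lie in $[0,\Lambda_0]$, so $\tilde H$ is $\Lambda_0$-Lipschitz on $\mathbb R$. Evaluating (C.3) at the centers gives
$$|\psi_{j+1}-\psi_j|\le\Lambda_0(c_{j+1}-c_j)\le2\Lambda_0(c_{j+1}-c_j-2R).\tag{C.4}$$

It remains to cancel the constants $\psi_j$ and to penalize all $\tau$ outside the windows. We use hinges of strength $M'=K^5M$. Their constant in (C.2) satisfies $\Lambda\ge K^2T^2=K\Lambda_0$. By (C.4), the point
$$\pi_j=o_j+\frac{\psi_j-\psi_{j+1}}{2\Lambda}$$
lies strictly between $I_j$ and $I_{j+1}$.

Let $\phi$ equal $-\psi_j$ on $I_j$. Between $I_j$ and $I_{j+1}$, let it rise with slope $\Lambda$ up to $\pi_j$ and then fall with slope $-\Lambda$. Extend it with slope $-\Lambda$ to the left of $I_1$ and with slope $\Lambda$ to the right of $I_d$. The choice of $\pi_j$ makes $\phi$ continuous. Its slope increases by $\Lambda$ at each of the $2d$ window ends and decreases by $2\Lambda$ at each $\pi_j$. Hence $4d-2$ hinges have total output $\phi$ plus an affine function. Add these hinges, and take $q'\tau$ plus that affine function as the new line.

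The new gap is $G'=\tilde H+\phi$. By (C.3), it vanishes on every set $\Gamma+c_j$. For any $\tau$ there is a $j$ with $\phi(\tau)=-\psi_j+\Lambda|\tau-\tau_0|$, where $\tau_0$ is the point of $I_j$ nearest to $\tau$. Therefore
$$G'(\tau)\ge G(\tau_0-c_j)+(\Lambda-\Lambda_0)|\tau-\tau_0|\ge\operatorname{dist}(\tau_0,\Gamma+c_j)+|\tau-\tau_0|\ge\operatorname{dist}(\tau,\Gamma+c_j).$$
So the result is a comb with the stated contacts. Its slopes are at most $K^5M$ and its loads at most $K^5Y=(K^5M)(KR)$ in absolute value. ∎

### C.2 Encoding Zero Sum

*Proof of Proposition 4.2.* For $0\le j\le\ell$, put
$$W_j=1+(\ell-j)(d-1),\qquad M_j=K^{5j+5},\qquad R_j=K^{\ell+j}.$$
Start with a single hinge at $0$ with slope $-K^5$ and mass $W_0$. By (C.2), it is an $(M_0,R_0)$-bounded comb with the single contact $0$. For $j=1,\dots,\ell$, apply Lemma C.2 with
$$c_i=6iR_{j-1}+\mu_{j,i}\qquad(i\in[d]).$$
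These centers are admissible because $|\mu_{j,i}|\le R_{j-1}$ and $6d+2\le K$. There are never more than $6d\ell$ nodes, and each step adds fewer than $12d^2\ell$ links. So there are never more than $15d^2\ell^2$ members. We obtain an $(M_\ell,R_\ell)$-bounded comb of mass $1$ with contacts
$$\Gamma_1=\Big\{\sum_{j=1}^\ell(6i_jR_{j-1}+\mu_{j,i_j}):i_1,\dots,i_\ell\in[d]\Big\}.$$

Build a second comb in the same way with all entries replaced by zero, and call its contact set $\Gamma_2$. Take the disjoint union of the two combs and add their lines. Pad the system to $K-1$ members with isolated nodes of slope and load zero. The resulting function $G$ vanishes on $\Gamma_1\cap\Gamma_2$ and satisfies
$$G(\tau)\ge\operatorname{dist}(\tau,\Gamma_1)+\operatorname{dist}(\tau,\Gamma_2).\tag{C.5}$$
This gives (a), since $R_\ell\le Z$.

A choice of entries with sum zero gives a common contact. Conversely, all points of $\Gamma_2$ are multiples of $K^\ell$. Since $\ell d^\ell<K^\ell$, a point of $\Gamma_1$ is such a multiple only if its entries sum to zero. For a no-instance, $\Gamma_1$ and $\Gamma_2$ are thus disjoint sets of integers, and (C.5) gives $G\ge1$. This proves (b).

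If all entries are zero, then $\Gamma_1=\Gamma_2$ consists of multiples of $K^\ell$. It has $d^\ell$ points, because the windows in each step are disjoint. Now (C.5) gives (c).

For the sizes, write $M=M_\ell$ and $R=R_\ell$. We have $\|s\|\le\sqrt KM$, $\|b\|\le\sqrt KMR$, and $0\le q\le KM^2$. Evaluating each comb at a contact and using (C.1) gives $|p|\le6KM^2R=6K^{12\ell+11}$. All these bounds are at most $Z$.

In each application of Lemma C.2, the new loads and line are explicit affine functions of the old ones. The coefficients depend only on the integer parameters of the step and the slopes, and they have polynomial encoding length. A common denominator therefore gains polynomially many bits per step, and the construction takes polynomial time. ∎

### C.3 Small curvatures and rank functions

Put $\nu=700\ell$, so that $\nu\le K/50$. For $j\in[\nu]$, let $N_j$ be the least power of the $j$th prime that is at least $K$. The $\nu$th prime is at most $\nu^2$, so $K\le N_j\le K^2$.

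**Lemma C.3.** For every rational $w\ge1$, one can compute a nonempty list of at most $\nu(w+K^2)$ integers from $\{\nu,\nu N_1,\dots,\nu N_\nu\}$ whose reciprocals sum to a number in $(w-K^{-\nu},w]$. The time is polynomial in $K$, $w$, and the encoding length of $w$.

*Proof.* Let $N=\prod_jN_j\ge K^\nu$ and $A=\lfloor\nu Nw\rfloor$. The $N_j$ are pairwise coprime, so there are integers $0\le n_j<N_j$ with $n_jN/N_j\equiv A\pmod{N_j}$. Then
$$n_0=\frac AN-\sum_{j=1}^\nu\frac{n_j}{N_j}$$
is an integer. Since $\nu\le A/N\le\nu w$, we have $0<n_0\le\nu w$. Take $n_0$ copies of $\nu$ and $n_j$ copies of $\nu N_j$. Their reciprocals sum to $A/(\nu N)$. ∎

A *group of weight $w$* is a set of activities whose curvatures form the list of Lemma C.3. For the analysis, multiply these curvatures by a common factor so that their reciprocals sum to exactly $w$. We call the results the *ideal curvatures* $\beta_e^\circ$. They satisfy
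$$(1-K^{-\nu})\beta_e\le\beta_e^\circ\le\beta_e.\tag{C.6}$$

Now let $X$ be the set of members of a system with $|X|=K$. Suppose that each $u\in X$ is given rationals $w_u$ and $\lambda_u$ with
$$|w_u-4|\le K^{-13},\qquad|\lambda_u|\le K^{-13}.\tag{C.7}$$
The *cluster* $E_u$ consists of two groups:

- a group $E_{u,1}$ with reward $1$ and weight $w_{u,1}=w_u/2+\lambda_u$, and
- a group $E_{u,2}$ with reward $2$ and weight $w_{u,2}=w_u/2-\lambda_u$.

The union $E'$ of all clusters has at most $2K\nu(3+K^2)\le K^4$ activities. Define a reference point $\bar x\in\mathbb R^{E'}$ by distributing $1/4$ over each $E_{u,1}$ and $3/4$ over each $E_{u,2}$, in proportion to the inverse curvatures. Then
$$\bar x(E_u)=1,\qquad\bar x_e\ge\frac1{12\nu K^2}\ge K^{-3}.$$
Call $S\subseteq E'$ *closed* if it is a union of clusters and $E_a\subseteq S$ implies $E_v\subseteq S$ for all links $a$ and $v\in\partial a$.

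**Lemma C.4.** For each of the three representations in Proposition 4.3, one can compute in polynomial time a rank function $f$ on $E'$ such that $f(S)=\bar x(S)$ for closed $S$ and $f(S)\ge\bar x(S)+K^{-9}$ for all other $S$.

*Proof.* We first treat the matroids. Build a graph whose vertices are the members of $X$ and a root. For a node $v$, all activities of $E_v$ are edges from $v$ to the root. For a link $a$ with ends $v,v'$, the activities of $E_{a,1}$ join $a$ to $v$, and those of $E_{a,2}$ join $a$ to $v'$. If $a$ has only one end, the root replaces the other. This graph defines the graphic matroid. For the transversal matroid, the machines are the members of $X$, and an activity can use each of its endpoints other than the root.

Suppose that $S$ meets $j$ clusters. One activity from each of them forms an independent set in both matroids. Indeed, the edge chosen from $E_u$ can be matched to $u$, and it leads from $u$ to an earlier layer in the order root, nodes, links. So $f(S)\ge j$. There are three cases.

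- If $S$ meets some cluster without containing it, then $\bar x(S)\le j-K^{-3}$.
- If $S$ is closed, its edges touch exactly $j$ vertices other than the root. So $f(S)=j=\bar x(S)$.
- Otherwise, $S$ is a union of clusters that contains some $E_a$ and misses $E_v$ for an end $v$ of $a$. Choose the representative of $E_a$ from the group that does not touch $v$. Then the machine $v$ is unused. Also, the component of $v$ in the chosen forest consists of $v$ and pendant links other than $a$. An edge from $a$ to $v$ can thus be added in both matroids, and $f(S)\ge j+1=\bar x(S)+1$.

For the cut-based function, round the partial sums of $\bar x$ within each cluster. This gives weights $\omega_e\in K^{-13}\mathbb Z$ with $|\omega_e-\bar x_e|\le K^{-13}$ and $\omega(E_u)=1$. Insert all arcs within each cluster and all arcs from $E_a$ to $E_v$ for $v\in\partial a$, each with capacity $K^{-8}$.

The capacity entering an activity $e$ is at most $K^{-4}\le\omega_e$, so $f$ is a rank function. No arc leaves a closed set, and there $f(S)=\omega(S)=\bar x(S)$. Every other set has a leaving arc, so $f(S)\ge K^{-8}+\bar x(S)-K^{-9}\ge\bar x(S)+K^{-9}$. ∎

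Near the share $1/4$, the agent's problem on $E'$ reduces to a problem on the order cone.

**Lemma C.5.** Let $f$ be as in Lemma C.4, and let $|\alpha-\frac14|\le K^{-11}$. Put $g_u=\alpha\lambda_u+1-w_u/4$, and let $z$ maximize $g^\top z-\frac12\|z\|_w^2$ over the order cone. With the ideal curvatures, the best response on $E'$ has reward
$$\sum_{u\in X}\Big(\frac32-\frac{\lambda_u}4+\frac{\alpha w_u}4-\lambda_uz_u\Big).\tag{C.8}$$

*Proof.* By (C.7) and Lemma 2.2(a), $\|z\|\le\|g\|\le K^{-12}$. Define $x$ by giving all activities in $E_u$ the marginal
$$\rho_u=\tfrac32\alpha-\tfrac14-z_u>0.$$
That is, $x_e=(\alpha m_e-\rho_u)/\beta_e^\circ$ for $e\in E_u$. The totals of the two groups are
$$x(E_{u,1})=w_{u,1}\Big(\frac14-\frac\alpha2+z_u\Big),\qquad x(E_{u,2})=w_{u,2}\Big(\frac14+\frac\alpha2+z_u\Big).\tag{C.9}$$
They differ from $1/4$ and $3/4$ by at most $2K^{-11}$. Within each group, $x$ and $\bar x$ are proportional. Hence $x\ge0$ and $\sum_e|x_e-\bar x_e|\le4K^{-10}\le K^{-9}$. By Lemma C.4, $x(S)\le f(S)$ for every set $S$ that is not closed.

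For closed sets, put $\xi_u=x(E_u)-1$. Equation (C.9) gives $\xi_u=w_uz_u-g_u$. Optimality of $z$ on the cone means that $\xi^\top z=0$ and $\xi^\top z'\ge0$ for all $z'$ in the cone. The constant vectors belong to the cone, so $\sum_u\xi_u=0$. For closed $S$, the vector that equals $-1$ on the members whose clusters lie in $S$, and $0$ elsewhere, also belongs to the cone. Thus $x(S)\le\bar x(S)=f(S)$, and $x$ is feasible.

The level sets of the marginals are closed, because $\rho_a\le\rho_v$ for $v\in\partial a$. The vector of marginals is a nonnegative combination of the indicator vectors of these sets. Every feasible $x'$ therefore satisfies
$$\sum_u\rho_u\,x'(E_u)\le\sum_u\rho_u\,\bar x(E_u)=\sum_u\rho_u\,x(E_u),$$
where the equality uses $\sum_u\xi_u=0$ and $\xi^\top z=0$. The marginals are the gradient of the agent's concave objective at $x$, so $x$ is the best response.

Its reward is
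$$\tfrac32x(E')+\tfrac12\sum_u\big(x(E_{u,2})-x(E_{u,1})\big).$$
Substituting $x(E')=K$ and (C.9) gives (C.8). ∎

### C.4 The contract instance

*Proof of Proposition 4.3.* Put $\eta=Z^{-5}$, so that $\kappa=\eta^2\sigma/4$. For each of the $K-1$ members $u$ of the system of Proposition 4.2, set
$$\lambda_u=\eta s_u,\qquad w_u=4+\eta s_u-4\eta\sigma b_u.$$
With sums over these members, define
$$\delta_0=-\frac\eta4\sum_us_u-\kappa\Big(p+\frac12\Big)+\frac{\eta^2q}{16},\qquad\delta_1=\frac14\sum_u(w_u-4)-\frac{\eta^2q}4.$$
We have $|\lambda_u|\le Z^{-4}$, $|w_u-4|\le2Z^{-4}$, and $|\delta_0|,|\delta_1|\le Z^{-3}$. Add one more isolated node $0$ with $w_0=4$ and $\lambda_0=4\delta_0$. Now there are $K$ members, and (C.7) holds.

The instance is the direct sum of three parts.

1. The clusters $E'$, with a rank function from Lemma C.4.
2. A group with reward $1$ and weight $w_*=2C-K-\delta_1+4\delta_0^2$. Each of its activities is a separate summand of rank $1$.
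3. $K^{24}$ quadruples of activities with reward $2$ and curvature $1$. For matroids, each quadruple is a parallel class of rank $1$. In the cut-based case, each activity is an isolated vertex of weight $1/4$.

Each of the three representations is closed under direct sums. Since $1\le w_*\le2C\le5K^{24}$, we have $4K^{24}\le n\le K^{25}$. All curvatures belong to $\{1,\nu,\nu N_1,\dots,\nu N_\nu\}\subseteq[K^3]$. At any share $\alpha$, the three parts yield rewards of at most $2K$, $\alpha w_*$, and $2K^{24}$. This proves (4.1).

For (4.2), let $\alpha=\frac14+\sigma\tau$ with $|\alpha-\frac14|\le K^{-11}$. We first compute the reward $r^\circ(\alpha)$ under the ideal curvatures, leaving the curvatures of part 3 unchanged. Part 2 yields exactly $\alpha w_*$. Each quadruple yields $2\min\{1,8\alpha\}=2$.

For part 1 we use Lemma C.5. The isolated node $0$ has $z_0=\alpha\delta_0$, so its term in (C.8) is
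$$\tfrac32-\delta_0+\alpha(1-4\delta_0^2).$$
All other members have $g_u=\eta\sigma(\tau s_u+b_u)$. On them, $z=\frac{\eta\sigma}4\tilde y$, where $\tilde y$ maximizes $(\tau s+b)^\top y-\frac12\|y\|_{w/4}^2$ over their order cone. The point $y(\tau)$ solves the same problem with unit weights. Since $|w_u/4-1|\le Z^{-4}$, Lemma 2.2(c) bounds the error $\zeta=s^\top\tilde y-h(\tau)$ by
$$|\zeta|\le2Z^{-4}\|s\|\,\|\tau s+b\|\le2Z^{-2}(1+|\tau|)\le\frac{1+G(\tau)}{16}.$$
The last step uses $1+|\tau|\le G(\tau)+2Z$, which follows from Proposition 4.2(a).

On these $K-1$ members,
$$\sum_u\lambda_uz_u=\kappa\big(p+q\tau+G(\tau)+\zeta\big),\qquad\kappa q\tau=\frac{\eta^2q}4\Big(\alpha-\frac14\Big).$$
Their terms in (C.8) therefore sum to
$$(K-1)\big(\tfrac32+\alpha\big)+\delta_0+\delta_1\alpha+\kappa\big(\tfrac12-G(\tau)-\zeta\big).$$
Adding node $0$ and parts 2 and 3 cancels all terms with $\delta_0$ and $\delta_1$. We get
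$$r^\circ(\alpha)=C(1+2\alpha)+\kappa\big(\tfrac12-G(\tau)-\zeta\big).$$

Finally, we return to the integer curvatures, keeping the rank function fixed. By (C.6), Lemma 2.2(c), and Cauchy–Schwarz,
$$|r(\alpha)-r^\circ(\alpha)|\le2K^{-\nu}\|m\|_{1/\beta}^2\le8K^{25-700\ell}\le\frac{K^{-600\ell}}{64}=\frac\kappa{16}.$$
Together with the bound on $\zeta$, this gives (4.2). ∎

### C.5 NP-completeness

We record one reduction that serves both Theorem 4.1 and Theorem 4.4.

**Lemma C.6.** Given a 3-CNF formula with $L$ variables and clauses in total and an even $\ell\ge2$, one can compute an equivalent Zero Sum instance with $\ell$ lists of length $d=2^{\lceil4L/\ell\rceil}$, in time polynomial in $d$ and $\ell$.

*Proof.* The textbook reduction [CLRS09, §34.5.5] produces an equivalent Subset Sum instance with at most $2L$ positive items. Both the target and the sum of all items are less than $10^L$. Pad with zeros and divide the items into $\ell/2$ blocks of size $\lceil4L/\ell\rceil$. List the $d$ subset sums of each block, with repetitions. Subtract the target from every entry of the first list, and append $\ell/2$ lists of zeros. All entries have absolute value less than $10^L\le2^{4L}\le d^\ell$. ∎

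*Proof of Theorem 4.1.* We first show hardness. Apply Lemma C.6 with $\ell=4L$, so that $d=2$, and then apply Propositions 4.2 and 4.3. Put $\vartheta=9C/8$. This is an integer because $16$ divides $K$, and $\vartheta\le4K^{24}\le n$. We have
$$(1-\alpha)\,C(1+2\alpha)=\vartheta-2C\big(\alpha-\tfrac14\big)^2.\tag{C.10}$$
For $\alpha=\frac14+\sigma\tau$ with $|\alpha-\frac14|\le K^{-11}$, inequality (4.2) gives
$$r(\alpha)-C(1+2\alpha)\ \begin{cases}\ge3\kappa/8&\text{if }G(\tau)=0,\\ \le-\kappa/4&\text{if }G(\tau)\ge1.\end{cases}\tag{C.11}$$

For a yes-instance, let $\tau$ be a zero of $G$. Then $|\tau|\le Z$, so $|\alpha-\frac14|\le Z^{-13}$. Using $C\le Z$ and $1-\alpha\ge1/2$, we obtain
$$U_{\mathrm P}(\alpha)\ge\vartheta-2Z^{-25}+\tfrac3{16}\kappa>\vartheta.$$

For a no-instance, (C.10) and (C.11) give $U_{\mathrm P}(\alpha)<\vartheta$ whenever $|\alpha-\frac14|\le K^{-11}$. For all other shares, (4.1) gives
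$$U_{\mathrm P}(\alpha)\le\vartheta-2CK^{-22}+2K\le\vartheta-4K^2+2K<\vartheta.$$
This proves hardness for classes (a) and (b).

For class (c), multiply the cut-based rank function and the rewards by $K^{13}$. This multiplies every best response by $K^{13}$ and every utility by $K^{26}$, so we use the threshold $K^{26}\vartheta$. All numbers are now integers in $[0,n^3]$.

For membership in NP, a certificate consists of an optimal share $\alpha$ and the vector $x^\star(\alpha)$. By Proposition 2.1(d), the share can be chosen with polynomial encoding length. Let $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_j$ be the level sets at $\alpha$. By Proposition 2.1(a), the common marginal on $D=S_i\setminus S_{i-1}$ is
$$\frac{\alpha t(D)-f(S_i)+f(S_{i-1})}{\beta^{-1}(D)},$$
and the marginals outside $S_j$ vanish. So $x^\star(\alpha)$ has polynomial encoding length too. The verifier checks feasibility by submodular minimization, checks the conditions of Proposition 2.1(a), and compares the utility with $\vartheta$. ∎

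### C.6 Lower bounds in the number of curvatures

*Proof of Theorem 4.4.* Apply the construction to $\ell$ lists of $d$ zeros. By Proposition 4.2(a), all zeros of $G$ lie in $[-Z,Z]$, where (C.11) applies. By Proposition 4.2(c), the function $r(\alpha)-C(1+2\alpha)$ is positive at $d^\ell$ shares and negative somewhere between any two of them. It cannot be affine between two consecutive ones. Hence
$$B\ge d^\ell-1,\qquad n\le(100d\ell)^{50}.\tag{C.12}$$
The scaling for class (c) changes neither the breakpoints nor the curvatures. Taking $d=2$ proves (a).

Now fix $k\ge3000$, and put $\ell=2\lfloor(k-2)/1400\rfloor$. Then $\ell\ge k/1500$, and the construction uses at most $700\ell+2\le k$ distinct curvatures. For large $d$ we have $n\le d^{51}$, so (C.12) gives $B\ge n^{k/76500}-1$. This proves (b).

For (c), ETH and the sparsification lemma [IPZ01] give a constant $c_0>0$ such that satisfiability of 3-CNF formulas with $L$ variables and clauses in total cannot be decided in time $O(2^{c_0L})$. Apply Lemma C.6 with the above $\ell$, followed by the reduction in the proof of Theorem 4.1. That reduction is correct for every $d\ge2$. Here
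$$d\le2\cdot2^{6000L/k},\qquad n=O(d^{50}),$$
and the reduction takes time $O(d^{c_1})$ for an absolute constant $c_1$. The hidden factors depend only on $k$. An algorithm with running time $O(n^{ck})$ would thus decide satisfiability in time
$$O\big(2^{6000(c_1/k+50c)L}\big).$$
For sufficiently small $c>0$ and all sufficiently large $k$, this contradicts the choice of $c_0$. ∎
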